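# The dimension of exact dual spaces in general mathematical programming

Claude

*Autonomous unpublished manuscript*

In this paper we determine the least number of fixed price functions whose linear span, together with the constants, contains an optimal solution of the Tind–Wolsey dual for every program and every right-hand-side at which that program is stable. The programs have $m$ equality constraints, with right-hand-sides in a cube. Stability of order $\alpha\in(0,2]$ means that a perturbation raises the optimal value by at most a linear term plus a multiple of the $\alpha$-th power of its length. No convexity is assumed, and price functions may be discontinuous. The number is $\lfloor 2m/\alpha\rfloor+2$ for $\alpha\le1$, it stays at $2m+2$ for $1\le\alpha\le 4/3$, it is $\lfloor 4m/\alpha\rfloor-m+2$ for $4/3\le\alpha<2$, and it is $m+1$ for $\alpha=2$. In particular, $2m+2$ multipliers are necessary and sufficient for Lipschitz value functions. The same holds for bounded mixed-integer linear programs with real data, whereas $m+1$ suffice for rational data.

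*AMS Subject Classification:* 90C26, 90C46, 90C11.

*Key words:* Decomposition, duality theory, finite parametrizability, price functions, Sard's theorem.

## 1. Introduction

Nonlinear price functions have been a standard remedy for duality gaps since the survey of Tind and Wolsey (1981). Flippo and Rinnooy Kan (1993) used them to extend Benders and Dantzig–Wolfe Decomposition to arbitrary programs, and their analysis makes two demands on the dual subprograms. First, the dual feasible set should not depend on the right-hand-side, so that a solution found in one iteration is a valid cut in all others. Second, the dual solutions should be *finitely parametrizable*, for instance by lying in a finite dimensional space of functions. They point out that a restriction of this kind generally reopens the duality gap. We ask whether it has to. Can *one* finite dimensional linear space, chosen in advance, contain an optimal dual solution for every right-hand-side of every program in a large nonconvex class? If so, how small can it be?

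We answer both questions for programs with $m$ equality constraints and right-hand-sides in a cube, classified by an order of stability $\alpha\in(0,2]$. Lipschitz value functions have order $1$, and value functions with a Lipschitz gradient have order $2$. For $\alpha=2$ the quadratic augmented Lagrangean provides such a space, with $m+1$ multipliers. Finite dimensional spaces turn out to exist for every $\alpha$, and we find their least dimension when no continuity is required of the price functions. Lipschitz value functions need exactly $2m+2$ multipliers. Additional smoothness saves nothing until $\alpha$ passes $4/3$.

The main theorem is stated in Section 2, where it is also compared with earlier work. Section 3 constructs the price functions; for $\alpha<2$ they are bounded but discontinuous. Section 4 proves the matching lower bound, for which not even measurability is needed. Section 5 deals with the duality gap left by smaller spaces, with mixed-integer programs, and with Variable Decomposition.

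## 2. Exact price systems

Let $B=[0,1]^m$ with $m\ge1$, and let $|\cdot|$ denote the Euclidean norm. For a set $X$, functions $f:X\to\mathbb R$ and $G:X\to B$, and a right-hand-side $b\in B$, consider the *primal program*

$$\mathrm P(b):\qquad \max_x\ f(x)\quad\text{s.t.}\quad G(x)=b,\quad x\in X. \tag{1}$$

Its *value function* is $v(r)=\sup\{f(x)\mid G(x)=r,\ x\in X\}$, with $\sup\emptyset=-\infty$. The Tind–Wolsey dual minimizes $g(b)$ over all functions $g$ with $g(G(x))\ge f(x)$ on $X$, that is, with $g\ge v$ on $B$. Its optimal value is $v(b)$.

A *price system of size $N$* is an arbitrary map $\Phi:B\to\mathbb R^N$. Restricting $g$ to the form $\lambda_0+\lambda\cdot\Phi$ gives

$$\mathrm D_\Phi(b):\qquad \min_{\lambda_0,\lambda}\ \lambda_0+\lambda\cdot\Phi(b)\quad\text{s.t.}\quad \lambda_0+\lambda\cdot\Phi(G(x))\ge f(x)\quad\forall x\in X. \tag{2}$$

This is a semi-infinite linear program in $N+1$ variables whose feasible set does not depend on $b$. We call $\Phi$ *tight* for $\mathrm P(b)$ if $v(b)$ is finite and (2) has a feasible solution of value $v(b)$. Equivalently, some vector of *multipliers* $\lambda$ satisfies

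$$v(r)\le v(b)+\lambda\cdot(\Phi(r)-\Phi(b))\qquad\forall r\in B. \tag{3}$$

For $0<\alpha\le2$, we call $\mathrm P(b)$ *$\alpha$-stable* if $v(b)$ is finite and, for some $p\in\mathbb R^m$ and $C>0$,

$$v(r)\le v(b)+p\cdot(r-b)+C|r-b|^\alpha\qquad\forall r\in B. \tag{4}$$

For $\alpha=1$ this is (global) calmness, and for $\alpha=2$ it corresponds to the stability of degree 2 of Rockafellar (1974). Intermediate orders arise from degenerate optima. For example, $\max_y(ry-y^4)$ is a multiple of $|r|^{4/3}$.

Finally, $\Phi$ is *$\alpha$-exact* if it is tight for every $\alpha$-stable program $\mathrm P(b)$, whatever $X$, $f$, $G$ and $b$ may be.

**Lemma 2.1** (Test programs). *A price system $\Phi$ is $\alpha$-exact if and only if for all $b\in B$ and $p\in\mathbb R^m$ there is a $\lambda\in\mathbb R^N$ with*

$$\lambda\cdot(\Phi(r)-\Phi(b))\ge p\cdot(r-b)+|r-b|^\alpha\qquad\forall r\in B. \tag{5}$$

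**Proof.** If (4) holds and $\lambda$ solves (5) for $p/C$, then $C\lambda$ satisfies (3). Conversely, (5) is (3) for the $\alpha$-stable *test program* given by $X=B$, $G(x)=x$ and $f(x)=p\cdot(x-b)+|x-b|^\alpha$. $\square$

Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, and define

$$\nu(m,\alpha)=\begin{cases}\lfloor 2m/\alpha\rfloor+2&\text{if }0<\alpha\le1,\\ 2m+2&\text{if }1\le\alpha\le4/3,\\ \lfloor 4m/\alpha\rfloor-m+2&\text{if }4/3\le\alpha<2,\\ m+1&\text{if }\alpha=2.\end{cases} \tag{6}$$

**Theorem 2.1** (Least number of multipliers). *The least size of an $\alpha$-exact price system is $\nu(m,\alpha)$. More precisely:*

(a) *There is a bounded, Borel measurable, $\alpha$-exact system of size $\nu(m,\alpha)$ for which (5) has solutions that are bounded uniformly in $b\in B$ and $|p|\le1$.*

(b) *If $\Phi$ is any system of size $N<\nu(m,\alpha)$, then for almost every $b\in B$ there is a $p\in\{0,\pm e_1,\dots,\pm e_m\}$ for which (5) has no solution.*

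Parts (a) and (b) are proved in Sections 3 and 4 respectively. Some comments on the statement come first.

- The count is the same for the class of programs whose value function is $\alpha$-Hölder on $B$ (if $\alpha\le1$) or has an $(\alpha-1)$-Hölder gradient (if $\alpha>1$). Such programs are $\alpha$-stable at every $b$, and they include the test programs. Letting $\alpha\downarrow0$ shows that no finite system serves all continuous value functions.

- With the system of size $2m+2$, every Lipschitz function $v$ on $B$ can be written as $v=V\circ\Phi$, where $V$ is concave and Lipschitz on $\mathbb R^{2m+2}$. It suffices to take $V(y)=\inf_b\{v(b)+\lambda_b\cdot(y-\Phi(b))\}$, with bounded $\lambda_b$ satisfying (3). No map into $\mathbb R^{2m+1}$ has this property, since supergradients of $V$ would satisfy (3).

- In the spirit of the additively separable duality of Flippo and Rinnooy Kan, one may require each component of $\Phi$ to depend on a single constraint. The least size is then $m\,\nu(1,\alpha)$, which is $4m$ in the Lipschitz case. For necessity, restrict (5) to lines parallel to the axes. For sufficiency, use $|r-b|^\alpha\le\sum_i|r_i-b_i|^\alpha$.

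- Inequality constraints have to be converted to equalities by slack variables. Otherwise the Tind–Wolsey theory admits only nondecreasing price functions, and no finite dimensional space suffices. Indeed, consider maximizing $(\max\{x-b,0\})^2$ subject to $x\le b$, $x\in[0,1]$. An optimal nondecreasing price function vanishes on $[0,b]$ and is positive on $(b,1]$. Such functions are linearly independent for distinct $b<1$.

Let us now relate Theorem 2.1 to the literature. Inequality (3) is subdifferentiability in the sense of abstract convexity (Dolecki and Kurcyusz, 1978). The closest earlier dimension count concerns a zero gap *without attainment*. From the work of Shashkin (1962) on Korovkin systems and of Kutateladze and Rubinov (1972) on supremal generators it is known that, for continuous value functions and continuous $\Phi$, this requires size $m+1$. The quadratic system $(r,|r|^2)$ achieves it, but is tight only for 2-stable programs (cf. Rockafellar, 1974).

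Attainment under weaker stability is usually obtained from price functions centred at $b$. The sharp Lagrangean, which uses $|r-b|$, has multipliers precisely for calm programs (see Peng et al., 2026, and the references there; for mixed-integer programs see Feizollahi et al., 2017). The cuts of Ahmed et al. (2022), Zhang and Sun (2022) and Deng and Xie (2024) follow this pattern. As $b$ varies, such functions span an infinite dimensional space. Cuts that are linear in a lifted space were introduced by Zou et al. (2019), whose binary expansion has size of order $m\log(1/\varepsilon)$ for accuracy $\varepsilon$. Füllner and Rebennack (2022), Yang and Yang (2025) and Zhang and Jiang (2026) enlarge the lifting or the parametrization as their algorithms proceed. By Theorem 2.1, a fixed lifting of size $2m+2$ is exact for all calm programs. We know of no earlier determination of the least size for any $\alpha<2$.

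## 3. Construction of price systems

In this section we work on $[0,1)^m$. The substitution $r\mapsto r/2$ transfers the results to $B$ at the cost of constant factors. Integer parts $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ of vectors are taken componentwise.

Given an integer base $n\ge2$ and points $r\ne b$, let $J=J(r,b)\ge1$ be the least $j$ with $\lfloor n^jr\rfloor\ne\lfloor n^jb\rfloor$. Then

$$|r-b|\le\sqrt m\,n^{1-J}. \tag{7}$$

The first ingredient is the familiar encoding of digits by a Cantor set.

**Lemma 3.1** (Encoding). *Let $a\ge2$ and $c\ge1$ be integers, let $q=\lceil a^{m/c}\rceil$, and let $0<\sigma\le1/(2q)$. There is a bounded Borel map $\psi:[0,1)^m\to\mathbb R^c$ such that*

$$|\psi(r)-\psi(b)|\ge\tfrac12\sigma^J\quad\text{whenever}\quad\lfloor n^Jr\rfloor\not\equiv\lfloor n^Jb\rfloor\pmod a.$$

**Proof.** Choose an injection $\chi:(\mathbb Z/a\mathbb Z)^m\to\{0,\dots,q-1\}^c$ and put

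$$\psi(r)=\sum_{j\ge1}\sigma^j\chi(\lfloor n^jr\rfloor\bmod a).$$

In $\psi(r)-\psi(b)$ the terms with $j<J$ cancel. In some coordinate the term $j=J$ has absolute value at least $\sigma^J$. In that coordinate the later terms contribute at most $(q-1)\sigma^{J+1}/(1-\sigma)\le\frac12\sigma^J$. $\square$

Both constructions produce a system $\Phi$ and a bounded family of vectors $\lambda_b$ with

$$\lambda_b\cdot(\Phi(r)-\Phi(b))\ge|r-b|^\beta\qquad\forall r,b, \tag{8}$$

for a suitable exponent $\beta$. The first is a quadratic augmented Lagrangean in the variables $\psi$.

**Theorem 3.1** (First system). *Let $\beta>0$, and let $c>2m/\beta$ be an integer. Then (8) holds for a bounded Borel system of size $c+1$ and a bounded family $(\lambda_b)$.*

**Proof.** Apply Lemma 3.1 with $a=n$ and $\sigma=n^{-\beta/2}$. Since $m/c<\beta/2$, this is allowed for large $n$. The vectors $\lfloor n^Jr\rfloor$ and $\lfloor n^Jb\rfloor$ are distinct and differ by less than $n$ in each coordinate, so they are incongruent modulo $n$. With $\Phi=(\psi,|\psi|^2)$ we obtain

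$$(-2\psi(b),1)\cdot(\Phi(r)-\Phi(b))=|\psi(r)-\psi(b)|^2\ge\tfrac14n^{-J\beta}.$$

By (7), a fixed multiple of $(-2\psi(b),1)$ satisfies (8). $\square$

For $\alpha>1$ the linear term in (5) is not dominated by $|r-b|^\alpha$, so we include the $m$ ordinary Lagrange multipliers. These can do part of the work of $\psi$. Together with a series of Takagi type, they separate $r$ from $b$ when the $J$-th digits are far apart. The map $\psi$ then has to encode the digits only modulo a number much smaller than $n$.

**Theorem 3.2** (Second system). *Let $1<\alpha<2$, and let $c>2m(2-\alpha)/\alpha$ be an integer. Then (8) holds with $\beta=\alpha$ for a bounded family $(\lambda_b)$ and a bounded Borel system of size $m+c+1$ whose first $m$ components are $r_1,\dots,r_m$.*

**Proof.** Put $t_0=7\sqrt m\,n^{2-\alpha}$, $a=\lceil t_0\rceil+1$ and $\sigma=n^{-\alpha/2}$. Since $(2-\alpha)m/c<\alpha/2$, we can fix $n$ so large that Lemma 3.1 applies and $n^{\alpha-1}\ge2$. Let $\psi$ be the resulting map, and define the bounded functions

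$$u(r)=\sum_{j\ge0}n^{-j\alpha}|\{n^jr\}|^2,\qquad \xi(b)=2\sum_{j\ge0}n^{-j(\alpha-1)}\{n^jb\}.$$

For $r\ne b$ we have $u(r)-u(b)-\xi(b)\cdot(r-b)=\sum_{j\ge0}\tau_j$, where

$$\tau_j=n^{-j\alpha}\big(|\{n^jr\}|^2-|\{n^jb\}|^2\big)-2n^{-j(\alpha-1)}\{n^jb\}\cdot(r-b).$$

If $j<J$, then $\{n^jr\}-\{n^jb\}=n^j(r-b)$, so that $\tau_j=n^{j(2-\alpha)}|r-b|^2\ge0$. If $j\ge J$, then

$$\tau_j\ge-m\,n^{-j\alpha}-2\sqrt m\,n^{-j(\alpha-1)}|r-b|.$$

Put $t=n^J|r-b|$. Dropping the terms with $j<J-1$ and summing two geometric series gives

$$u(r)-u(b)-\xi(b)\cdot(r-b)\ge n^{-J\alpha}\big[n^{\alpha-2}t^2-4\sqrt m\,t-2m\big]. \tag{9}$$

If $t\ge t_0$, the bracket is at least $3\sqrt m\,t-2m\ge1$.

If $t<t_0$, the bracket is at least $-K$, where $K=4\sqrt m\,t_0+2m$. In this case the non-zero vector $\lfloor n^Jr\rfloor-\lfloor n^Jb\rfloor$ has all its coordinates smaller than $t+1<a$ in absolute value. It is therefore non-zero modulo $a$, and Lemma 3.1 gives $|\psi(r)-\psi(b)|^2\ge\frac14n^{-J\alpha}$.

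With $M=4(K+1)$, we have in both cases

$$u(r)-u(b)-\xi(b)\cdot(r-b)+M|\psi(r)-\psi(b)|^2\ge n^{-J\alpha}. \tag{10}$$

Let $\Phi(r)=(r,\ \psi(r),\ u(r)+M|\psi(r)|^2)$. The left-hand side of (10) equals $(-\xi(b),-2M\psi(b),1)\cdot(\Phi(r)-\Phi(b))$. By (7), a fixed multiple of this vector satisfies (8). $\square$

**Proof of Theorem 2.1(a).** If $\alpha\le4/3$, apply Theorem 3.1 with $\beta=\min\{\alpha,1\}$ and $c=\lfloor2m/\beta\rfloor+1$. On $B$, the right-hand side of (5) is at most a constant times $(1+|p|)|r-b|^\beta$, so a corresponding multiple of $\lambda_b$ solves (5).

If $4/3<\alpha<2$, apply Theorem 3.2 with $c=\lfloor4m/\alpha\rfloor-2m+1$ and take $\lambda=\lambda_b+(p,0,0)$. If $\alpha=2$, take $\Phi(r)=(r,|r|^2)$ and $\lambda=(p-2b,1)$. $\square$

The first construction is a discontinuous, one-sided relative of the embeddings of Assouad (1983). He constructed a curve $\phi:[0,1]\to\mathbb R^3$ for which $|\phi(s)-\phi(t)|^2$ lies between two positive multiples of $|s-t|$. Taking $\psi(r)=(\phi(r_1),\dots,\phi(r_m))$ and $\Phi=(\psi,|\psi|^2)$ gives a *continuous* 1-exact system of size $3m+1$. By Theorem 2.1 this is optimal for $m=1$. We do not determine the least size of continuous systems in general.

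## 4. The lower bound

We use the change of variables of Minty (1962). For $b,b'\in B$ and $\lambda,\lambda'\in\mathbb R^N$, put $z=\Phi(b)-\lambda$ and $z'=\Phi(b')-\lambda'$. Since $x\cdot y\le\frac14|x+y|^2$,

$$\lambda\cdot(\Phi(b')-\Phi(b))+\lambda'\cdot(\Phi(b)-\Phi(b'))\le\tfrac14|z-z'|^2. \tag{11}$$

Together with (5), this makes the right-hand-side $b$ a very flat function of $(z,p)$, however irregular $\Phi$ may be. A covering argument of Sard type will show that the range of this function is a null set when $N$ is too small. The borderline dimensions need an extra step, modelled on the density argument in the sharp Sard theorem of Bates (1993); see also Besicovitch and Schoenberg (1961) for flat functions on arcs.

Fix weights $w_1,\dots,w_D>0$. The *$\varepsilon$-boxes* are the sets $\prod_i[k_i\varepsilon^{w_i},(k_i+1)\varepsilon^{w_i})$ with $k\in\mathbb Z^D$. Put

$$d(y,y')=\max_i|y_i-y_i'|^{1/w_i},$$

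so that $d(y,y')\le\varepsilon$ for two points in the same $\varepsilon$-box.

**Lemma 4.1** (Exceptional boxes). *Let $W\subseteq\mathbb R^D$ be bounded, and let $T:W\to\mathbb R^m$ satisfy $|T(y)-T(y')|\le C\,d(y,y')^\theta$, where $\theta>w:=\max_iw_i$. Fix $\eta>0$, and call an $\varepsilon$-box $Q$ exceptional if $\operatorname{diam}T(Q\cap W)>\eta\varepsilon^\theta$. Then the number of exceptional boxes is $o(\varepsilon^{-\sum_iw_i})$ as $\varepsilon\downarrow0$.*

**Proof.** Choose an integer $L\ge2$ with $CL(2/L)^{\theta/w}\le\eta$, and cut each box into $L^D$ congruent sub-boxes. Suppose that every sub-box of $Q$ meets $W$. Then any two points of $Q\cap W$ are joined by a chain in $W$ of at most $L$ steps, with consecutive points in equal or touching sub-boxes. Each step has $d\le(2/L)^{1/w}\varepsilon$, so $Q$ is not exceptional.

An exceptional box therefore meets $W$ and contains a sub-box that misses $W$. The interior of this sub-box lies in the set $\{y\mid0<\operatorname{dist}(y,W)\le\operatorname{diam}Q\}$. These bounded sets decrease to the empty set as $\varepsilon\downarrow0$, so their volume tends to zero. The total volume of the exceptional boxes is at most $L^D$ times as large. $\square$

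Next we arrange for the multipliers to depend linearly on $p$.

**Lemma 4.2** (Normal form). *Suppose that (5) is solvable at $b$ for $p=\pm e_1,\dots,\pm e_m$. Then there are a vector $\lambda_b\ne0$ and an $N\times m$ matrix $A_b$ with $A_b^{\mathsf T}\lambda_b=0$ such that $h_b(r):=\lambda_b\cdot(\Phi(r)-\Phi(b))$ satisfies, for all $r\in B$,*

$$|r-b|^\alpha\le h_b(r),\qquad\big|A_b^{\mathsf T}(\Phi(r)-\Phi(b))-(r-b)\big|\le h_b(r). \tag{12}$$

*In particular, the orthogonal projection of $r-b$ on $\ker A_b$ has length at most $h_b(r)$.*

**Proof.** Write $\Delta=\Phi(r)-\Phi(b)$. Let $\lambda_i^\pm$ solve (5) for $\pm e_i$, so that

$$\delta_i^\pm:=\lambda_i^\pm\cdot\Delta\mp(r_i-b_i)\ge|r-b|^\alpha.$$

Put $\lambda^0=\sum_i(\lambda_i^++\lambda_i^-)$. Then $\lambda^0\cdot\Delta=\sum_i(\delta_i^++\delta_i^-)\ge|r-b|^\alpha$, and in particular $\lambda^0\ne0$. If $A^0$ has columns $\lambda_i^+$, then $(A^0)^{\mathsf T}\Delta-(r-b)=(\delta_i^+)_i$, and this vector has length at most $\lambda^0\cdot\Delta$.

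Write $A^0=A_b+\lambda^0y^{\mathsf T}$ with $A_b^{\mathsf T}\lambda^0=0$, and put $\lambda_b=(1+|y|)\lambda^0$. Then (12) follows from the triangle inequality. The last assertion holds because the range of $A_b^{\mathsf T}$ is orthogonal to $\ker A_b$. $\square$

**Proof of Theorem 2.1(b).** Let $E$ be the set of $b$ at which (5) is solvable for all $p\in\{0,\pm e_1,\dots,\pm e_m\}$. We must show that $\mu(E)=0$, where $\mu$ is Lebesgue outer measure.

We shall write $E$ as a countable union of sets $E'$. To the points $b\in E'$ we attach disjoint sets $W_b$ with bounded union $W$, and we define $T:W\to B$ by $T=b$ on $W_b$. If every $W_b$ meets at least $M_\varepsilon$ of the $\varepsilon$-boxes, then

$$M_\varepsilon\,\mu(E')\le\sum_Q\mu\big(\operatorname{cl}T(Q\cap W)\big), \tag{13}$$

because the indicator functions of the closed sets on the right add up to at least $M_\varepsilon$ on $E'$. (This is a discrete form of Eilenberg's inequality.) Below, $C$ denotes constants that may depend on $E'$ but not on $\varepsilon$ or $\eta$, where $0<\varepsilon,\eta<1$.

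*Case 1: $\alpha\le1$.* Here $N-1\le2m/\alpha$. For $b\in E$ let $\lambda_b$ solve (5) with $p=0$; necessarily $\lambda_b\neq0$. For an integer $R\ge1$, let $E'$ consist of the $b\in E$ with $|\Phi(b)|\le R$ and $1/R\le|\lambda_b|\le R$. Put

$$W_b=\{\Phi(b)-s\lambda_b\mid1\le s\le2\}\subseteq\mathbb R^N,$$

and give all coordinates weight $\frac12$. By (11), $2|b-b'|^\alpha\le\frac14|z-z'|^2$ for $z\in W_b$ and $z'\in W_{b'}$. Hence the $W_b$ are disjoint, and Lemma 4.1 applies with $\theta=1/\alpha$.

At most $C\varepsilon^{-N/2}$ boxes meet $W$. Each contributes at most $C\varepsilon^{m/\alpha}$ to (13), and at most $C\eta\varepsilon^{m/\alpha}$ if it is not exceptional. Each segment $W_b$ meets at least $C^{-1}\varepsilon^{-1/2}$ boxes. Therefore

$$\mu(E')\le C(\eta+o(1))\,\varepsilon^{m/\alpha-(N-1)/2}.$$

The exponent is non-negative. Letting first $\varepsilon$ and then $\eta$ tend to zero gives $\mu(E')=0$.

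*Case 2: $1<\alpha\le2$.* Put $\alpha'=\alpha/(\alpha-1)\ge2$, and take $\lambda_b$, $A_b$ and $h_b$ from Lemma 4.2. For integers $0\le k\le m$ and $R\ge1$, let $E'$ consist of the $b\in E$ such that

- $A_b$ has rank $k$;
- $|\Phi(b)|\le R$;
- $|\lambda_b|$ and the non-zero singular values of $A_b$ lie in $[1/R,R]$.

Put

$$W_b=\{(\Phi(b)-s\lambda_b-A_bp,\ p)\mid2\le s\le3,\ |p|\le1\}\subseteq\mathbb R^N\times\mathbb R^m.$$

Give the first $N$ coordinates weight $\frac12$ and the last $m$ weight $1/\alpha'$.

For $\lambda=s\lambda_b+A_bp$ with $s\ge2$ and $|p|\le1$, it follows from (12) that

$$\lambda\cdot(\Phi(r)-\Phi(b))-p\cdot(r-b)\ge(s-|p|)h_b(r)\ge h_b(r).$$

Let $(z,p)\in W_b$ and $(z',p')\in W_{b'}$. Apply this inequality at $b$ with $r=b'$, and at $b'$ with $r=b$. Adding the results and using (11), we find

$$h_b(b')+h_{b'}(b)\le\tfrac14|z-z'|^2+|p-p'|\,|b-b'|.$$

By Young's inequality, the last term is at most $|p-p'|^{\alpha'}+|b-b'|^\alpha\le|p-p'|^{\alpha'}+h_{b'}(b)$. Hence

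$$|b-b'|^\alpha\le h_b(b')\le\tfrac14|z-z'|^2+|p-p'|^{\alpha'}\le C\,d\big((z,p),(z',p')\big). \tag{14}$$

In particular the $W_b$ are disjoint. We now estimate the ingredients of (13).

(i) Since $W$ is bounded, at most $C\varepsilon^{-N/2-m/\alpha'}$ boxes meet it.

(ii) Let $Q$ meet $W_b$. By (14), every $b'\in T(Q\cap W)$ has $h_b(b')\le C\varepsilon$. By Lemma 4.2, $T(Q\cap W)$ then lies in a rectangular block centred at $b$, with $m-k$ sides of length $C\varepsilon$ parallel to $\ker A_b$ and $k$ sides of length $C\varepsilon^{1/\alpha}$. So $Q$ contributes at most $C\varepsilon^{m-k+k/\alpha}$ to (13).

(iii) Suppose that two parameter pairs $(s,p)$ and $(s',p')$ give points of $W_b$ in the same box. Then

$$|p-p'|\le C\varepsilon^{1/\alpha'},\qquad|(s-s')\lambda_b+A_b(p-p')|\le C\varepsilon^{1/2}.$$

The two summands in the second inequality are orthogonal. Hence $|s-s'|$ and the component of $p-p'$ orthogonal to $\ker A_b$ are both at most $C\varepsilon^{1/2}$. The parameters belonging to one box thus have measure at most $C\varepsilon^{(k+1)/2+(m-k)/\alpha'}$ in $\mathbb R^{1+m}$. Since the whole parameter set has fixed positive measure, we may take

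$$M_\varepsilon=C^{-1}\varepsilon^{-(k+1)/2-(m-k)/\alpha'}.$$

Substituting (i)–(iii) in (13), and using $1/\alpha'=1-1/\alpha$, we obtain $\mu(E')\le C\varepsilon^{\rho/2}$, where

$$\rho=k\Big(\frac4\alpha-1\Big)+2(m-k)-(N-1). \tag{15}$$

If $\alpha=2$, then $N\le m$, so $\rho\ge1$ and $\mu(E')=0$.

If $\alpha<2$, then $N<\nu(m,\alpha)$ means that $N-1\le m\min\{2,4/\alpha-1\}$, so $\rho\ge0$. We sharpen (ii) by Lemma 4.1, noting that the largest weight is $\frac12$.

- If $k\ge1$, the lemma applies with $\theta=1/\alpha>\frac12$, by (14). For a box that is not exceptional, the $k$ long sides of the block in (ii) can be shortened to $2\eta\varepsilon^{1/\alpha}$.
- If $k=0$, then $|b-b'|\le h_b(b')$ by Lemma 4.2, so the lemma applies with $\theta=1$. For a box that is not exceptional, all sides can be shortened to $2\eta\varepsilon$.

In either case $\mu(E')\le C(\eta+o(1))\varepsilon^{\rho/2}$, and $\mu(E')=0$ follows as before. $\square$

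Formula (15) explains the threshold in (6). A direction in which $\Phi$ reproduces linear prices costs $4/\alpha-1$ dimensions. A direction in which a sharp penalty absorbs the slope costs $2$. The second option is at least as cheap as the first exactly when $\alpha\le4/3$.

## 5. Consequences for duality and decomposition

One might hope to evade Theorem 2.1(b) by accepting a small duality gap and letting the price system depend on the accuracy required. To examine this, define

$$\gamma_N(R)=\inf_{\Phi}\ \sup_{b\in B,\,|p|\le1}\ \inf_{|\lambda|\le R}\ \sup_{r\in B}\ \big[p\cdot(r-b)+|r-b|^\alpha-\lambda\cdot(\Phi(r)-\Phi(b))\big],$$

where $\Phi$ ranges over the systems of size $N$ with $|\Phi|\le1$ on $B$. This is the best worst-case gap for the test programs when the multipliers are bounded by $R$.

**Theorem 5.1** (Duality gaps of small systems).

(a) *If $N\ge\nu(m,\alpha)$, then $\gamma_N(R)=0$ for large $R$. If $N<\nu(m,\alpha)$, then $\gamma_N(R)>0$ for every $R$.*

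(b) *If $\alpha\le1$ and $1\le N-1<2m/\alpha$, then $\gamma_N(R)=R^{-\kappa+o(1)}$ as $R\to\infty$, where*

$$\kappa=\frac{\alpha(N-1)}{2m-\alpha(N-1)}.$$

**Proof.** (a) The first claim follows from Theorem 2.1(a) by scaling and padding with zeros.

For the second, suppose that $\gamma_N(R)=0$. Consider the pairs $(\Phi,\lambda(\cdot,\cdot))$ with $|\Phi(r)|\le1$ and $|\lambda(b,p)|\le R$ for all $r,b\in B$ and $|p|\le1$. They form a compact space in the product topology. Those that satisfy (5) up to an error $\varepsilon$ for all these $r$, $b$ and $p$ form a closed subset, which is non-empty for each $\varepsilon>0$. These subsets are nested, so some pair satisfies (5) exactly. For $|p|>1$ the vector $|p|\lambda(b,p/|p|)$ solves (5). Thus $\Phi$ is $\alpha$-exact, and $N\ge\nu(m,\alpha)$. Here it matters that Theorem 2.1(b) does not require measurability.

(b) For the lower bound we may assume that $\gamma_N(R)<\frac12$. Let $\gamma_N(R)<\varepsilon\le\frac12$, and choose a system whose worst-case gap is below $\varepsilon$. A grid in $B$ provides $K\ge\max\{2,(2\varepsilon)^{-m/\alpha}\}$ points $b_i$ with $|b_i-b_j|^\alpha\ge2\varepsilon$ for $i\ne j$. Their multipliers for $p=0$ satisfy $\lambda_i\cdot(\Phi(b_j)-\Phi(b_i))\ge\varepsilon$ for $i\neq j$. In particular $\lambda_i\ne0$ and $\varepsilon\le2R$.

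By (11), the unit segments $\{\Phi(b_i)-s\lambda_i/|\lambda_i|\mid1\le s\le2\}$ are at mutual distance at least $\sqrt{8\varepsilon/R}$. Their neighbourhoods of radius $\sqrt{\varepsilon/R}$ are disjoint and lie in a ball of radius $5$. Comparing volumes gives $K(\varepsilon/R)^{(N-1)/2}\le C$, and hence $\varepsilon\ge C^{-1}R^{-\kappa}$.

For the upper bound, apply Theorem 3.1 with $c=N-1$ and any $\beta>2m/(N-1)$; note that $\beta>\alpha$. For $|p|\le1$ and every $\delta>0$, the right-hand side of (5) is at most

$$C|r-b|^\alpha\le C\delta^\alpha+C\delta^{\alpha-\beta}|r-b|^\beta.$$

Multipliers of order $\delta^{\alpha-\beta}$ therefore leave a gap of order at most $\delta^\alpha$, so that $\gamma_N(R)=O(R^{-\alpha/(\beta-\alpha)})$. Now let $\beta\downarrow2m/(N-1)$. $\square$

For $\alpha=1$ and $N=m+1$ we find $\kappa=1$, which is the rate of the quadratic augmented Lagrangean. Thus no system of the same size has a better exponent.

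We turn to *bounded mixed-integer linear programs*. In these, $f$ and $G$ are affine, $G(X)\subseteq B$, and $X$ consists of the points of a polytope at which certain coordinates are integer. The number of variables is arbitrary.

**Theorem 5.2** (Mixed-integer linear programs).

(a) *The least size of a system that is tight for all bounded mixed-integer linear programs with real data, at all feasible $b$, is $2m+2$.*

(b) *There is a Lipschitz continuous system of size $m+1$ that is tight for all such programs with rational data, at all feasible real $b$. No smaller continuous system has this property.*

**Proof.** Fixing the integer coordinates splits $X$ into finitely many non-empty polytopes $X_i$. The polyhedron $\{(G(x),\theta)\mid x\in X_i,\ \theta\le f(x)\}$ is described by finitely many inequalities of the forms $\theta\le\ell(r)$ and $0\le\ell'(r)$, with at least one of the first form. The affine functions $\ell$ and $\ell'$ can be taken rational if the data are.

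Let $b$ be feasible. If $b\in G(X_i)$, let $\ell_i$ be an $\ell$ that is smallest at $b$. Otherwise some $\ell'(b)$ is negative, and we let $\ell_i=\ell+M\ell'$ for a large integer $M$. In both cases $\ell_i(G(x))\ge f(x)$ on $X_i$ and $\ell_i(b)\le v(b)$. Hence

$$v\le\max_i\ell_i\ \text{ on }B,\quad\text{with equality at }b. \tag{16}$$

(a) By (16), $\mathrm P(b)$ is 1-stable, so size $2m+2$ suffices. Conversely, for given $b$, maximize $\sum_it_i$ over $x\in B$, $y\in\{0,1\}^m$ and $t\ge0$ subject to

$$t_i\le x_i-b_i+2y_i,\qquad t_i\le b_i-x_i+2(1-y_i),$$

with $G(x,y,t)=x$. The value function is $\sum_i|r_i-b_i|\ge|r-b|$. If $\lambda$ satisfies (3) for this program, then $(1+|p|)\lambda$ solves (5) with $\alpha=1$. So the system is 1-exact, and Theorem 2.1 applies.

(b) Enumerate the rational affine functions on $\mathbb R^m$ as $a_1,a_2,\dots$. Choose $c_j>0$ with $\sum_jc_j(|a_j(0)|+|\nabla a_j|)<\infty$, and put

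$$\omega=\sum_jc_ja_j^+,\qquad\Phi(r)=(r,\omega(r)),$$

where $a^+=\max\{a,0\}$. Given $b$, let $\xi$ be the sum of $c_j\nabla a_j$ over the $j$ with $a_j(b)>0$. Then

$$\omega(r)-\omega(b)-\xi\cdot(r-b)\ge\sum_{j:\,a_j(b)\le0}c_ja_j^+(r).$$

Number the functions in (16) so that $\ell_1(b)=v(b)$. Each $\ell_i-\ell_1$ is one of the $a_j$ with $a_j(b)\le0$. Hence, for a suitable $C$,

$$v(r)\le\ell_1(r)+\sum_i(\ell_i-\ell_1)^+(r)\le\ell_1(r)+C\big[\omega(r)-\omega(b)-\xi\cdot(r-b)\big],$$

which is (3).

Finally, suppose that a continuous system of size $N\le m$ has the stated property. After padding with zeros, $N=m$. Applying (3) to $v(r)=\pm r_i$ shows that $\Phi$ is injective. Let $b$ be the centre of $B$. By invariance of domain, $\Phi(b)$ is an interior point of $\Phi(B)$. But the program in (a), which is rational for this $b$, yields a $\lambda$ with $\lambda\cdot(\Phi(r)-\Phi(b))>0$ for all $r\ne b$. This is a contradiction. $\square$

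We finally return to the Variable Decomposition Procedure of Flippo and Rinnooy Kan. There the master variables enter the subprogram through a copy constraint $x=\bar x$. If the other constraints are absorbed in the ground set, the subprogram has the form (1), with $m$ the number of master variables and $b=\bar x$. The task is to maximize $v$ over a non-empty set $Y\subseteq B$, and we restrict the copy $x$ to $Y$ as well.

Start from any $b^1\in Y$. Multipliers $\lambda^i$ satisfying (3) at $b^i$ give the cut $g^i=v(b^i)+\lambda^i\cdot(\Phi-\Phi(b^i))$. In iteration $k\ge2$, choose a point $b^k$ that is $\frac12\varepsilon$-optimal for maximizing $\min_{i<k}g^i$ over $Y$. Stop if $\min_{i<k}g^i(b^k)\le v(b^k)+\frac12\varepsilon$; the point $b^k$ is then $\varepsilon$-optimal.

**Theorem 5.3** (Finite convergence). *Assume that $v$ is finite on $Y$, and that (4) holds at every $b\in Y$ with a common $C$ and with $|p|\le C$. Let $\Phi$ be the system of Theorem 2.1(a), of size $N=\nu(m,\alpha)$. Then there is an $R$ such that (3) has a solution with $|\lambda|\le R$ at every $b\in Y$. Whichever of these solutions are used, the procedure stops after $O(\varepsilon^{-N/2})$ iterations as $\varepsilon\downarrow0$.*

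**Proof.** The bound $R$ follows from Theorem 2.1(a) and the proof of Lemma 2.1. The rest is a packing argument of the kind that is customary for cutting-plane methods. If the procedure does not stop in iteration $k$, then for all $i<k$ we have $g^i(b^k)-v(b^k)>\frac12\varepsilon$ and $g^k(b^i)-v(b^i)\ge0$. Adding these inequalities and using (11) shows that the points $z^k=\Phi(b^k)-\lambda^k$ satisfy $|z^k-z^i|^2>2\varepsilon$. All these points lie in a fixed ball in $\mathbb R^N$. $\square$

These results concern dimension and not running time. The master programs and the Lagrangean subprograms remain nonconvex, and the systems of Section 3 read all the digits of their argument. What the results establish is that, for stable programs, the two demands made by Flippo and Rinnooy Kan can be met within a single linear space and without any duality gap, and that $\nu(m,\alpha)$ multipliers are exactly what this takes.
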